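\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\ut}{\mathsf U}
\newcommand{\pay}{\mathsf P}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Reg}{\mathsf{Reg}_{nb}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ind}[1]{\mathbb I[#1]}

\title{Near-Optimal Bidding in Discriminatory Auctions\\ with an Unknown Valuation Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

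\begin{document}
\maketitle

\begin{abstract}
A bidder who demands $M$ units takes part in $T$ pay-as-bid auctions, bids on an $\epsilon$-grid against adversarial competitors, and observes only the number of units won. Valuations are i.i.d.\ from an unknown distribution, and utility is value minus $\alpha$ times payment. Golrezaei and Sahoo (2026) obtained regret $\tO(M^2T^{2/3}/\epsilon)$ with an algorithm that sometimes overbids. We give a polynomial-time algorithm that never overbids and has regret $\tO(M\sqrt{T/\epsilon})$. For every $\alpha>0$ and all large enough $T$, we prove a lower bound that matches this up to logarithmic factors. The algorithm estimates no probabilities. It passes discounted last-observed losses to a new path sampler whose marginals are multiplicatively stable. Under a budget $\rho MT$, we reduce the $\rho$-approximate regret to $\tO(M\sqrt{\rho T/\epsilon})$. For every fixed $\alpha<1$, we also raise the guaranteed fraction of the optimum from $\rho$ to $(1+o(1))/\log(1/\rho)$ as $\rho\to0$, and show that this is best possible.
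\end{abstract}

\section{Introduction}

In a discriminatory, or pay-as-bid (PAB), auction, identical units go to the highest bids and each accepted bid is paid in full. The format is used to sell government debt and to procure electricity, and in both markets the same bidders return many times.

\citet{GS26} model such a bidder with random valuations, adversarial competitors, a no-overbidding rule and a budget. Their hardest case combines bandit feedback with an unknown valuation distribution. The usual loss estimator divides by the probability of making a bid, and here that probability is an average over the unknown distribution. They obtain regret of order $T^{2/3}$ and ask whether $\sqrt T$ is possible. General results on linear contextual bandits imply that it is, at the price of large powers of $M$ and $1/\epsilon$ (Section~\ref{sec:related}). We determine the dependence on all three parameters for long horizons, up to logarithmic factors.

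\subsection{Our Contributions}
We keep the model of \citet{GS26}. Table~\ref{tab} compares the guarantees.

\textbf{No Budget Constraints.} Our main result is regret $\tO(M\sqrt{T/\epsilon})$ under bandit feedback, for every $T$, every $\alpha\in[0,1]$ and every unknown distribution, with no overbidding (Theorem~\ref{thm:main}). This is smaller by a factor $M/\epsilon$ than their bound for a \emph{known} distribution. The proof has two ingredients.
\begin{itemize}
\item If a sampling rule changes its marginals by at most a factor $e^{\gamma}$ per round, then importance weighting can be replaced by the last observed loss, discounted by $e^{-\gamma}$ per round (Lemma~\ref{lem:memory}).
\item Exponential weights over bid vectors with rate $\eta$ gives $\gamma=M\eta$. We construct a rule with nearly the same accuracy and $\gamma=\lceil\log_2(M+1)\rceil\eta$ (Lemma~\ref{lem:sampler}).
\end{itemize}
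We prove a lower bound $\Omega(M\sqrt{T/\epsilon})$ for $\alpha>0$, $\epsilon\le1/8$ and $T\ge\alpha^{-4}\epsilon^{-5}$ (Theorem~\ref{thm:lower}). It holds for a single known valuation, so in this range not knowing the distribution costs at most logarithmic factors.

\textbf{With Budget Constraints.} With budget $\rho MT$, the fraction $\rho$ of the optimum can be secured by bidding in a random subset of the rounds. The additive loss then shrinks with $\rho$. For $\alpha<1$, a multiplier that grows with the amount spent secures a fraction of about $1/\log(1/\rho)$ (Theorem~\ref{thm:budget}). As $\rho\to0$, the first fraction is optimal for $\alpha=1$ and the second is optimal for each $\alpha<1$ (Theorem~\ref{thm:ratio}).

\textbf{Efficient Implementation.} The algorithms store $O(M/\epsilon)$ numbers between rounds and run in polynomial time, even with infinitely many valuation vectors (Theorem~\ref{thm:time}).

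\begin{table}[t]
\centering\small
\caption{Comparison with \citet{GS26}. Logarithmic factors and lower-order terms are omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
& \textbf{Golrezaei and Sahoo} & \textbf{This paper}\\
\midrule
Bandit, unknown distribution & $M^2\epsilon^{-1}T^{2/3}$, may overbid & $M\sqrt{T/\epsilon}$\\
Bandit, known distribution & $M^2\epsilon^{-3/2}\sqrt T$ & $M\sqrt{T/\epsilon}$\\
Bandit lower bound & $M\sqrt T$ \ ($\alpha>1/2$) & $M\sqrt{T/\epsilon}$ \ ($\alpha>0$, large $T$)\\
$\rho$-approx.\ regret (bandit, unknown) & $\rho^{-1}M^2\epsilon^{-1}T^{2/3}$ & $M\sqrt{\rho T/\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}\label{sec:related}

\textbf{Multi-unit Auctions.} For $\alpha=1$ and a fixed valuation, \citet{GG25} run mirror descent on unit--bid pairs. They obtain regret $\tO(MT^{2/3})$ against real-valued bids, which corresponds to $\tO(M\sqrt{T/\epsilon})$ on a grid. We borrow their indexing of losses by unit--bid pairs, and we use the graph of no-overbidding strategies from \citet{GS26}. \citet{GG25} also give a lower bound $\Omega(M^{2/3}T^{2/3}+M\sqrt T)$, whose second term we improve to $MT^{3/5}$. Our hard instances perturb equal-revenue distributions, following \citet{KL03}. They also make unequal bids costly, an idea that \citet{PP25} use for uniform-price auctions.

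\textbf{Cross Learning in Bandits.} \citet{BGMMS19} introduced cross learning. For $n$ arms and an unknown context distribution, \citet{SZ23} obtain regret $\tO(\sqrt{nT})$, but here $n$ can be exponentially large. The auction can also be written as a linear contextual bandit of dimension $d=O(M/\epsilon)$, with $\log n=\tO(M)$ and rewards in $[0,M]$. The polynomial-time bound $\tO(\sqrt{d^3T\log n})$ of \citet{EMOW25} then gives $\tO(M^3\epsilon^{-3/2}\sqrt T)$. The exponential-time bound $\tO(d\sqrt T)$ of \citet{LWZ23} gives $\tO(M^2\epsilon^{-1}\sqrt T)$. These are the best earlier guarantees that we know for this setting.

\textbf{Estimators and Path Samplers.} Reusing the last observed loss is an idea of \citet{NV14}. They obtain $\sqrt T$ regret when the learner's choices do not affect what is observed, and $T^{2/3}$ under semi-bandit feedback. They leave open whether the technique can go further. Our discount and its analysis provide such an extension; the discount plays the role of implicit exploration \citep{KNVM14}. Our sampler is a nested softmax, related to dilated entropy \citep{HGPS10}. \citet{MFJRF25} split paths recursively at midpoints for a different purpose, namely to shorten them.

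\textbf{Online Learning under Resource Constraints.} The fraction $\rho$ goes back to \citet{BG19} and \citet{CCK22}. \citet{ISSS22} obtain a fraction of order $1/\log T$ for general adversarial bandits with knapsacks. Our multiplier adapts the exponential thresholds used for online knapsack \citep{ZCL08}, and our impossibility proof adapts the increasing-efficiency instances from that literature.

\section{Model}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. Logarithms are natural unless marked. For $\epsilon\in(0,1)$, let $\mathbb G$ be the set of multiples of $\epsilon$ in $[0,1]$. Put $N=|\mathbb G|\le2/\epsilon$ and $h=\lceil\log_2(M+1)\rceil$. In our bounds, $\tO$ hides only logarithms of $M$ and $1/\epsilon$.

\subsection{Pay-as-Bid Auctions}
There are $K\ge M$ units for sale. A valuation, or \emph{context}, is a nonincreasing vector $\vv\in[0,1]^M$. A strategy is a nonincreasing vector $\bb\in\mathbb G^M$. It satisfies \emph{no-overbidding} (NOB) if $\sum_{i\le j}b_i\le\sum_{i\le j}v_i$ for every $j$. The set $\cB_\vv$ of NOB strategies always contains the zero vector.

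We call the elements of $\cA=[M]\times\mathbb G$ \emph{cells}, and we identify $\bb$ with its set of cells $\{(j,b_j):j\in[M]\}$. For $\theta\in\mathbb R^{\cA}$, write $\theta(\bb)=\sum_{a\in\bb}\theta(a)$.

\textbf{Allocation and Payment Rule.} Let $w^t(j,b)\in\{0,1\}$ indicate that $b$ beats the $j$th smallest of the top $K$ competing bids in round $t$, under a fixed tie-breaking rule. If $\bb$ wins $x$ units, then $w^t(j,b_j)=\ind{j\le x}$. For a cost of capital $\alpha\in[0,1]$, payment and utility are
\[
\pay^t(\bb)=\sum_{j}b_j\,w^t(j,b_j),\qquad \ut^t_\vv(\bb)=\sum_j(v_j-\alpha b_j)\,w^t(j,b_j).
\]
Since the units won form a prefix, every $\bb\in\cB_\vv$ satisfies
\begin{equation}\label{eq:nob}
0\le(1-\alpha)\pay^t(\bb)\le\ut^t_\vv(\bb)\le M,\qquad \pay^t(\bb)\le M.
\end{equation}

\subsection{Problem Statement}
The horizon $T$ is known, and the competing bids are an arbitrary sequence fixed in advance. In round $t$ the bidder sees $\vv^t$, drawn independently from an unknown distribution $\cD$. The bidder submits $\bb^t\in\cB_{\vv^t}$ and observes only the allocation. Total payment must be at most $B=\rho MT$ on every realization, where $\rho>0$. Let $\ALG=\E\sum_t\ut^t_{\vv^t}(\bb^t)$.

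\textbf{Baseline.} A policy is a measurable map $\pi$ with $\pi(\vv)\in\cB_\vv$. Let $\OPT_{nb}$ be the supremum of $\sum_t\E\,\ut^t_{\vv^t}(\pi(\vv^t))$ over all policies. Let $\OPT$ be the supremum over policies whose expected total payment is at most $B$. Requiring the policy to meet the budget almost surely would only lower $\OPT$.

\textbf{Performance Metric.} For $\rho\ge1$ the budget cannot bind, and we study $\Reg(T)=\OPT_{nb}-\ALG$. For $\rho<1$ we bound $c\cdot\OPT-\ALG$ for a fraction $c$. The case $c=\rho$ is the $\rho$-approximate regret.

\section{No Budget Constraint}

We first construct the sampler for a fixed cost vector and then use it online. Proofs are in Appendix~\ref{apx}.

\subsection{Offline Setting}

\begin{definition}
An \emph{$(H,\gamma)$-sampler} assigns to each set $\cB_\vv$ and each $\theta\in\mathbb R^\cA$ a distribution with support exactly $\cB_\vv$. Its marginals $X_\vv(\theta,a)=\PP[a\in\bb]$ must satisfy two conditions.
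\begin{itemize}
\item[(S1)] \emph{Accuracy.} There is a differentiable concave $\Phi_\vv$ with $\nabla\Phi_\vv(\theta)=X_\vv(\theta,\cdot)$ and $\Phi_\vv(\theta)-\Phi_\vv(0)\le\theta(\bb)+H$ for all $\theta$ and all $\bb\in\cB_\vv$.
\item[(S2)] \emph{Stability.} If $\theta'-\theta\in[0,1]^\cA$, then $e^{-\gamma}X_\vv(\theta,a)\le X_\vv(\theta',a)\le e^{\gamma}X_\vv(\theta,a)$ for all $a$.
\end{itemize}
\end{definition}

The \emph{Hedge sampler} draws $\bb$ with probability proportional to $e^{-\eta\theta(\bb)}$. Taking $\Phi_\vv=-\eta^{-1}\log\sum_{\bb\in\cB_\vv}e^{-\eta\theta(\bb)}$ shows that it is an $(M\log N/\eta,\,M\eta)$-sampler. The regret will scale with $\sqrt{H\gamma}$, so we want to remove one factor of $M$ from this product.

\textbf{Constructing the DAG.} We use the layered graph of \citet{GS26}. Layer $0$ holds a source $\mathsf s=(0,\infty,0)$ and layer $M+1$ holds a destination $\mathsf d$. Layer $j\in[M]$ holds triples $(j,b,s)$, where $b\in\mathbb G$ and $s\le v_1+\dots+v_j$ is a sum of $j$ grid points. There is an edge $(j-1,b',s')\to(j,b,s)$ when $b\le b'$ and $s=s'+b$. Every node of layer $M$ is joined to $\mathsf d$. Reading off the bids gives a bijection between $\mathsf s$--$\mathsf d$ paths and $\cB_\vv$. Each layer has at most $MN^2$ nodes. For a node $u=(j,b,s)$, put $\theta(u)=\theta(j,b)$.

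\textbf{The Bisection Sampler.} The sampler picks the middle node of the path first and then fills in the two halves. The temperature of each choice is proportional to the number of bids it affects.

Let $y$ and $z$ be nodes in layers $i<k$ that are joined by a path, and let $n=k-i-1$. If $n=0$, set $\Phi_{yz}=0$. Otherwise let $u$ range over the nodes of layer $\lfloor(i+k)/2\rfloor$ that lie on a $y$--$z$ path, and define the following functions of $\theta$:
\begin{equation}\label{eq:bisect}
\begin{gathered}
C_{yz}(u)=\Phi_{yu}+\theta(u)+\Phi_{uz},\qquad
\Phi_{yz}=-\frac n\eta\log\sum_u\exp\Big(-\frac\eta nC_{yz}(u)\Big),\\
\phi_{yz}(u)=\exp\Big(-\frac\eta n\big(C_{yz}(u)-\Phi_{yz}\big)\Big).
\end{gathered}
\end{equation}
To sample a $y$--$z$ path, draw $u\sim\phi_{yz}$ and recurse independently on $(y,u)$ and $(u,z)$. The sampler starts from $(\mathsf s,\mathsf d)$.

\begin{lemma}\label{lem:sampler}
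For every $\eta>0$, the bisection sampler is an $(Mh\log(MN^2)/\eta,\ h\eta)$-sampler.
\end{lemma}

\subsection{Online Setting}
Define the loss of a cell by
\begin{equation}\label{eq:loss}
\ell^t_\vv(j,b)=\frac{1-(v_j-\alpha b)\,w^t(j,b)}{1+\alpha}\in[0,1],
\end{equation}
so that $\ell^t_\vv(\bb)=(M-\ut^t_\vv(\bb))/(1+\alpha)$. The allocation reveals $\ell^t_\vv(a)$ for each $a\in\bb^t$ and for every context $\vv$.

\textbf{Overview of the Algorithm.} For each cell, Algorithm~\ref{alg} remembers the loss seen the last time that cell was played. This memory decays by $e^{-\gamma}$ per round. Every cell is charged its remembered loss in every round, played or not. A cell played with probability $q$ keeps each observation for about $1/q$ rounds, so the waiting time acts as the importance weight. The decay offsets the fact that $q$ may fall during the wait.

\begin{algorithm}[ht]
\caption{No Budget Constraint (Bandit Feedback, Unknown Distribution)}\label{alg}
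\begin{algorithmic}[1]
\Require An $(H,\gamma)$-sampler. Set $m^1_\vv=\theta^0_\vv=0\in\mathbb R^\cA$ for all $\vv$.
\For{$t=1,\dots,T$}
\State Set $\theta^t_\vv=\theta^{t-1}_\vv+m^t_\vv$ for all $\vv$.
\State Observe $\vv^t$. Draw $\bb^t\in\cB_{\vv^t}$ from the sampler with costs $\theta^t_{\vv^t}$, and submit it.
\State For all $\vv$, set $m^{t+1}_\vv(a)=e^{-\gamma}\ell^t_\vv(a)$ if $a\in\bb^t$, and $m^{t+1}_\vv(a)=e^{-\gamma}m^t_\vv(a)$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

We state the guarantee for general losses, which Section~\ref{sec:budget} will need.

\begin{lemma}\label{lem:memory}
Run Algorithm~\ref{alg} with losses $\ell^t_\vv(a)\in[0,1]$, where the function $\ell^t$ may depend on the first $t-1$ rounds. For every policy $\pi$,
\[
\E\sum_{t=1}^T\Big(\ell^t_{\vv^t}(\bb^t)-\ell^t_{\vv^t}(\pi(\vv^t))\Big)\le H+|\cA|(1+3\gamma T).
\]
\end{lemma}

The proof uses nothing specific to auctions. For example, with $n$ single-cell actions and Hedge, it gives regret $2\sqrt{3nT\log n}+n$ in the setting of \citet{SZ23}. For the bisection sampler with $\eta=\sqrt{\log(MN^2)/(3NT)}$, the bound of the lemma equals
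\[
R(T):=2Mh\sqrt{3NT\log(MN^2)}+MN.
\]

\begin{theorem}\label{thm:main}
For every $\alpha\in[0,1]$, every $\cD$ and every $T$, Algorithm~\ref{alg} with the losses \eqref{eq:loss} submits only NOB strategies. With the bisection sampler tuned as above,
\[
\Reg(T)\le\min\{(1+\alpha)R(T),\,MT\}\lesssim M\log(2M)\sqrt{\frac{T\log(2M/\epsilon)}{\epsilon}}.
\]
With the Hedge sampler and $\eta=\sqrt{\log N/(3MNT)}$, we have $\Reg(T)\lesssim M^{3/2}\sqrt{T\log(2/\epsilon)/\epsilon}$.
\end{theorem}

\textbf{Lower Bound.} A single-unit lower bound cannot simply be multiplied by $M$, because a decreasing bid vector tests many prices in one round. Our instances make such vectors expensive.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$, and let $n$ be an integer with $2\le n\le1/(4\epsilon)$ and $T\ge\alpha^{-2}n^3\min\{M,n/\alpha\}^2$. Suppose the valuation is always $(1,\dots,1)$ and ties favor the bidder. For every algorithm with bandit feedback, some sequence of competing bids gives
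\[
\Reg(T)\ge M\sqrt{nT}/640.
\]
In particular, $\Reg(T)\gtrsim M\sqrt{T/\epsilon}$ if $\epsilon\le1/8$ and $T\ge\alpha^{-2}\epsilon^{-3}\min\{M,1/(\alpha\epsilon)\}^2$.
\end{theorem}

Some lower limit on $T$ is necessary, in view of the $\tO(MT^{2/3})$ upper bound of \citet{GG25}. The theorem also applies to fine grids. For $\alpha=1$, $T\ge32$ and $\epsilon\le T^{-1/3}/4$, take $n=\lfloor\max\{(T/M^2)^{1/3},T^{1/5}\}\rfloor$. This gives $\Omega(M^{2/3}T^{2/3}+MT^{3/5})$, and the same proof covers real-valued bids.

\section{With Budget Constraint}\label{sec:budget}

Let $\rho<1$. We use Algorithm~\ref{alg} with the bisection sampler in two ways.

\textbf{Overview of the Algorithms.}

\underline{Throttling.} Choose a uniformly random set of $\lfloor\rho T\rfloor$ rounds. Run Algorithm~\ref{alg} on those rounds, tuned for that horizon, and bid zero in the others.

\underline{Rising multiplier.} For $\alpha<1$, inequality \eqref{eq:nob} says that each unit of money spent returns at least $1-\alpha$ in utility. The bidder can therefore spend freely at first and become selective later. Define
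\[
G(f)=(1-\alpha)\,\frac{e^{\kappa f}-1-\kappa f}{\kappa^2},\qquad\text{where $\kappa>1$ solves } G(1)=1/\rho.
\]
The solution exists and is unique because $(e^\kappa-1-\kappa)/\kappa^2$ increases to infinity and is below $1$ at $\kappa=1$. Let $f_t$ be the fraction of the budget spent before round $t$. Put $\lambda_t=G'(f_t)$ and $\Lambda=2+\kappa/\rho$. While at least $M$ of the budget remains, run Algorithm~\ref{alg} with the Lagrangian losses
\begin{equation}\label{eq:lag}
\ell^t_\vv(j,b)=\frac{1-(v_j-(\alpha+\lambda_t)b)\,w^t(j,b)}{\Lambda}.
\end{equation}
Bid zero afterwards. These losses have the same form as the dual-adjusted weights of \citet{GS26}; the difference is the rule for $\lambda_t$.

\begin{theorem}\label{thm:budget}
Both algorithms satisfy NOB and the budget on every realization. Under bandit feedback with $\cD$ unknown, the following hold.
\begin{itemize}
\item[(a)] For $\alpha\in[0,1]$, throttling gives
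\[
\rho\cdot\OPT-\ALG\le\rho\cdot\OPT_{nb}-\ALG=\tO\big(M\sqrt{\rho T/\epsilon}\big).
\]
\item[(b)] For $\alpha\in[0,1)$, the rising multiplier gives
\[
\frac{\OPT}{\kappa+2}-\ALG\le\Lambda\big(R(T)+2M\big).
\]
Here $\kappa=(1+o(1))\log\frac1{(1-\alpha)\rho}$ as $(1-\alpha)\rho\to0$.
\end{itemize}
\end{theorem}

For example, when $\alpha=0$ and $\rho=1/100$, part (b) raises the guaranteed fraction from $1/100$ to about $1/11$.

To state optimality, fix $M$ and let ties favor the bidder. Call $c$ \emph{attainable} if, for every $\epsilon$, some budget-feasible algorithm has $\ALG\ge c\cdot\OPT-o(T)$ uniformly over $\cD$ and the competing bids. Let $c^*(\alpha,\rho)$ be the supremum of the attainable fractions.

\begin{theorem}\label{thm:ratio}
We have $\rho\le c^*(1,\rho)\le\rho/(1-\rho)$. For each fixed $\alpha<1$,
\[
c^*(\alpha,\rho)=\frac{1+o(1)}{\log(1/\rho)}\qquad\text{as }\rho\to0.
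\]
The upper bounds hold even if $\cD$ is known and all competing bids are revealed after each round.
\end{theorem}

\section{Large Number of Contexts}

Algorithm~\ref{alg} is written with one update per context. The shared-coefficient idea of \citet{GS26} performs all of them at once. The losses \eqref{eq:loss} and \eqref{eq:lag} at a cell $(j,b)$ are affine in $v_j$, with coefficients that do not depend on $\vv$. The updates preserve this form, so $m^t$ and $\theta^t$ each need two numbers per cell.

\begin{theorem}\label{thm:time}
All of our algorithms store $O(M/\epsilon)$ numbers between rounds. A round takes $O(M^3/\epsilon^6)$ arithmetic operations with the bisection sampler, and $O(M^2/\epsilon^3)$ with the Hedge sampler.
\end{theorem}

Thus the Hedge version improves both bandit bounds of \citet{GS26} within their per-round running time. The bisection version is slower and saves a further factor $\sqrt M$, up to logarithms.

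\section{Conclusion}
For $\alpha>0$ and long horizons, the minimax bandit regret in PAB auctions is $\widetilde\Theta(M\sqrt{T/\epsilon})$, whether or not the valuation distribution is known. Under a small budget, the best attainable fraction is about $\rho$ when $\alpha=1$ and about $1/\log(1/\rho)$ when $\alpha<1$. We have not determined the logarithmic factors in the regret, the minimax regret for $\alpha=0$, or the rate on grids too fine for the last statement of Theorem~\ref{thm:lower}. We also do not claim that the additive terms in Theorem~\ref{thm:budget} are optimal.

\appendix
\section{Omitted Proofs}\label{apx}

\subsection{Proof of Lemma~\ref{lem:sampler}}
Every path has positive probability, so the support is $\cB_\vv$. The layer intervals $(i,k)$ visited by the recursion do not depend on the random choices. An interval at depth $r$ has $k-i\le2^{h-r}$, so choices are made only at depths $0,\dots,h-1$. If an interval has $n\ge1$ interior layers, its two children have $n-1$ between them.

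\textbf{(Accuracy).} We show by induction that $\Phi_{yz}$ is smooth and concave, and that its gradient is the vector of cell marginals of the interior of the sampled $y$--$z$ path. The soft minimum in \eqref{eq:bisect} is smooth, concave and nondecreasing in its arguments. Each argument $C_{yz}(u)$ is smooth and concave by induction, so $\Phi_{yz}$ is too. The chain rule gives
\[
\nabla\Phi_{yz}=\sum_u\phi_{yz}(u)\big(\nabla\Phi_{yu}+\mathbf e_u+\nabla\Phi_{uz}\big),
\]
where $\mathbf e_u$ is the unit vector of the cell of $u$. The marginals satisfy the same recursion.

Take $\Phi_\vv=\Phi_{\mathsf{sd}}$. Since a layer has at most $MN^2$ nodes,
\[
\min_uC_{yz}(u)-\frac n\eta\log(MN^2)\le\Phi_{yz}\le\min_uC_{yz}(u).
\]
Iterating the upper bound gives $\Phi_\vv(\theta)\le\theta(\bb)$ for every $\bb\in\cB_\vv$. The values of $n$ at any one depth sum to at most $M$. Iterating the lower bound therefore gives $\Phi_\vv(0)\ge-Mh\log(MN^2)/\eta$. This proves (S1).

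\textbf{(Stability).} Replace $\theta$ by $\theta'$, where $\theta'-\theta\in[0,1]^\cA$. We claim that $\Phi_{yz}$ increases by an amount in $[0,n]$. By induction, each $C_{yz}(u)$ increases by an amount in $[0,(n-1)+1]$. The soft minimum is monotone and commutes with adding a constant, which proves the claim. Hence $C_{yz}(u)-\Phi_{yz}$ changes by at most $n$ in absolute value, and $\phi_{yz}(u)$ changes by a factor in $[e^{-\eta},e^\eta]$.

Fix a cell $(j,b)$. The intervals of the recursion with $i<j<k$ form a nested chain of length at most $h$, and the last one has midpoint $j$. Every endpoint of an interval in the chain is $0$, $M+1$, or the midpoint of an earlier interval in the chain. So the probability of any given sequence of midpoint nodes along the chain is a product of at most $h$ factors $\phi_{yz}(u)$. The marginal $X_\vv(\theta,(j,b))$ is a sum of such products, over a set of sequences that does not depend on $\theta$. It therefore changes by a factor in $[e^{-h\eta},e^{h\eta}]$. \qed

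\subsection{Proof of Lemma~\ref{lem:memory}}
Let $\E_t$ denote expectation given the first $t-1$ rounds. Set $\theta^{T+1}=\theta^T+m^{T+1}$, and for $t\le T+1$ define
\[
p^t_\vv(a)=X_\vv(\theta^t_\vv,a),\qquad q^t(a)=\int p^t_\vv(a)\,d\cD(\vv).
\]
The functions $m^t,p^t,q^t,\ell^t$ are determined by the first $t-1$ rounds, and $\vv^t$ is independent of those rounds. Hence $\E_t\ind{a\in\bb^t}=q^t(a)$. For each fixed $\vv$, the update rule gives
\begin{equation}\label{eq:drift}
\E_t\big[e^\gamma m^{t+1}_\vv(a)\big]=m^t_\vv(a)+q^t(a)\big(\ell^t_\vv(a)-m^t_\vv(a)\big).
\end{equation}
By induction, $e^\gamma m^{t+1}_\vv(a)\in[0,1]$. So (S2) applies to consecutive cost vectors, and on every realization
\begin{equation}\label{eq:ratio}
p^{t+1}_\vv(a)\ge e^{-\gamma}p^t_\vv(a),\qquad e^{-\gamma}q^t(a)\le q^{t+1}(a)\le e^\gamma q^t(a).
\end{equation}

The numbers $q^1(a)$ are deterministic. If $q^1(a)=0$, then by full support, for $\cD$-almost every $\vv$ no strategy in $\cB_\vv$ contains $a$. We discard these cells. The remaining ones satisfy $q^t(a)\ge e^{-\gamma T}q^1(a)>0$, so all the variables below are bounded.

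By the independence of $\vv^t$, the quantity to be bounded equals
\begin{equation}\label{eq:split}
\E\int\sum_{t=1}^T\Big(
\underbrace{\langle p^t_\vv,\ell^t_\vv-m^t_\vv\rangle}_{\rm(I)}
+\underbrace{\langle p^t_\vv,m^t_\vv\rangle-m^t_\vv(\pi(\vv))}_{\rm(II)}
+\underbrace{(m^t_\vv-\ell^t_\vv)(\pi(\vv))}_{\rm(III)}\Big)\,d\cD(\vv).
\end{equation}

\textbf{Term (I).} Fix a cell $a$ and drop it from the notation. Define
\[
Y^t=\int\frac{p^t_\vv}{q^t}\,m^t_\vv\,d\cD(\vv),\qquad
\overline Y^t=\int\frac{p^t_\vv}{q^t}\,e^\gamma m^{t+1}_\vv\,d\cD(\vv).
\]
Both lie in $[0,1]$, because $p^t_\vv/q^t$ is a probability density with respect to $\cD$. By \eqref{eq:ratio}, $p^{t+1}_\vv/q^{t+1}\ge e^{-2\gamma}p^t_\vv/q^t$. Therefore $Y^{t+1}\ge e^{-3\gamma}\overline Y^t\ge\overline Y^t-3\gamma$. Using \eqref{eq:drift},
\[
\int p^t_\vv(\ell^t_\vv-m^t_\vv)\,d\cD(\vv)=\E_t\overline Y^t-Y^t\le\E_tY^{t+1}-Y^t+3\gamma.
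\]
Take expectations and sum over $t$ and over the cells. Term (I) contributes at most $|\cA|(1+3\gamma T)$.

\textbf{Term (II).} This is the usual be-the-leader argument, which applies because $\theta^t$ already includes $m^t$. Since $p^t_\vv=\nabla\Phi_\vv(\theta^t_\vv)$ and $\Phi_\vv$ is concave,
\[
\langle p^t_\vv,m^t_\vv\rangle\le\Phi_\vv(\theta^t_\vv)-\Phi_\vv(\theta^{t-1}_\vv).
\]
By (S1), the sum over $t$ is at most $\theta^T_\vv(\pi(\vv))+H=\sum_tm^t_\vv(\pi(\vv))+H$. Term (II) contributes at most $H$.

\textbf{Term (III).} Fix $\vv$ and $a$. By \eqref{eq:ratio} and then \eqref{eq:drift},
\[
\E_t\frac{m^{t+1}_\vv(a)}{q^{t+1}(a)}\le\frac{\E_t[e^\gamma m^{t+1}_\vv(a)]}{q^t(a)}=\frac{m^t_\vv(a)}{q^t(a)}+\ell^t_\vv(a)-m^t_\vv(a).
\]
The ratio $m^t_\vv(a)/q^t(a)$ starts at zero and stays nonnegative. Summing over $t$ gives $\E\sum_t(m^t_\vv(a)-\ell^t_\vv(a))\le0$. Now sum over the fixed set of cells $\pi(\vv)$ and integrate over $\vv$. Term (III) contributes at most $0$.

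Adding the three contributions in \eqref{eq:split} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Both samplers are supported on $\cB_{\vv^t}$, so NOB always holds, and \eqref{eq:nob} gives $\Reg(T)\le MT$. By \eqref{eq:loss} and Lemma~\ref{lem:memory},
\[
\Reg(T)\le(1+\alpha)(H+3\gamma MNT+MN).
\]
For the bisection sampler, Lemma~\ref{lem:sampler} gives
\[
H+3\gamma MNT=Mh\Big(\frac{\log(MN^2)}\eta+3\eta NT\Big)=2Mh\sqrt{3NT\log(MN^2)}.
\]
For the Hedge sampler, the same expression is $M\log N/\eta+3\eta M^2NT=2M^{3/2}\sqrt{3NT\log N}$. The term $MN$ is absorbed because $\min\{MN,MT\}\le M\sqrt{NT}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Call a competing bid \emph{unbeatable} if no bid in $[0,1]$ beats it.\footnote{Any bid above $1$ will do. If competing bids are capped at $1$, use the top grid point, submitted by one additional competitor who has priority in ties.} Adding $K-M$ unbeatable bids reduces the problem to $K=M$. Put
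\[
Q=\min\{M,n/\alpha\},\qquad \sigma=\epsilon\Big\lfloor\frac1{4n\epsilon}\Big\rfloor,\qquad \delta=\alpha\sigma,\qquad \Delta=\frac1{40}\sqrt{\frac nT}.
\]
Then $\alpha/(8n)\le\delta\le1/(4n)$. The assumption on $T$ gives $\Delta\le\alpha/(40n)\le\delta/5\le1/40$.

\textbf{Instances.} \emph{Level} $i\in\{0,\dots,n-1\}$ is the price $i\sigma$. Let $g=\lfloor M/3\rfloor$ and $M'=M-2g\ge M/3$. Split the units into consecutive groups $J_1,J_2,J_3$ of sizes $g,M',g$. Define
\[
F_j(i)=\begin{cases}
1,&j\in J_1,\\
c_j/(1-i\delta),&j\in J_2,\\
i\delta/(1-i\delta),&j\in J_3,
\end{cases}
\qquad\text{where } c_j=\frac58-\frac{j-g}{8M'}.
\]
The values lie in $[1/2,5/6]$ on $J_2$ and in $[0,1/3]$ on $J_3$. On $J_2$, raising $i$ by one adds at least $\delta/2$, and raising $j$ by one subtracts at least $1/(8M')$.

The \emph{base instance} uses the array $F$. For each level $k$, \emph{instance $k$} adds $\Delta$ to $F_j(k)$ for all $j\in J_2$. In every instance the array lies in $[0,1]$, is nondecreasing in $i$, and is nonincreasing in $j$.

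In each round, draw an independent uniform $\xi\in(0,1]$. The $j$th competing bid is $i\sigma$ for the least $i$ whose entry in row $j$ is at least $\xi$. It is unbeatable if there is no such $i$. These bids are nondecreasing in $j$, and the entry $(j,i)$ is the probability that level $i$ wins unit $j$.

Rounding each bid down to a level preserves the allocation and does not lower utility. We may therefore assume that the algorithm submits levels $i_1\ge\dots\ge i_M$. Let $r$ be the number of distinct levels it uses on $J_2$, and write $r_t$ for this number in round $t$.

\textbf{Utility.} Let $U_0=g+\sum_{j\in J_2}c_j$. In the base instance, the expected utility is
\begin{equation}\label{eq:flat}
\sum_j(1-i_j\delta)F_j(i_j)=U_0-\delta\Big(\sum_{j\in J_1}i_j-\sum_{j\in J_3}i_j\Big)\le U_0-\delta g(r-1).
\end{equation}
Every constant bid vector earns exactly $U_0$. Instance $k$ adds $(1-k\delta)\Delta\cdot\#\{j\in J_2:i_j=k\}$ to the expected utility.

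If the expected regret in the base instance is at least $M\sqrt{nT}/20$, we are done. Otherwise we claim that
\begin{equation}\label{eq:few}
Q\cdot\E_{\rm base}\sum_t(r_t-1)\le2T.
\end{equation}
For $M\le2$ this holds because $Q\le2$ and $r_t\le2$. For $M\ge3$ we have $g\ge M/5$, so $\delta g\ge\alpha M/(40n)$. Then \eqref{eq:flat} gives $\E_{\rm base}\sum_t(r_t-1)\le2n^{3/2}\sqrt T/\alpha$, which is at most $2T/Q$ by the assumption on $T$.

\textbf{Information.} Fix a bid vector. In the base instance the allocation $x$ has law
\[
\mu(j)=F_j(i_j)-F_{j+1}(i_{j+1}),\qquad 0\le j\le M,
\]
where the terms with index $0$ and $M+1$ are read as $1$ and $0$. We have $\mu(g)\ge1/6$ and $\mu(g+M')\ge1/6$. At each of the $r-1$ indices with $j,j+1\in J_2$ and $i_j>i_{j+1}$,
\[
\mu(j)\ge\frac\delta2+\frac1{8M'}\ge\frac1{16Q}.
\]
All these $r+1$ probabilities are at least $2\Delta$.

Let $\mu_k$ be the law of $x$ in instance $k$. If level $k$ is not used on $J_2$, then $\mu_k=\mu$. If it is used on the units $j_1,\dots,j_2$ of $J_2$, then $\mu_k$ is obtained from $\mu$ by moving mass $\Delta$ from $j_1-1$ to $j_2$. Bounding relative entropy by the $\chi^2$ divergence gives
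\[
\mathrm{KL}(\mu\|\mu_k)\le\sum_j\frac{(\mu(j)-\mu_k(j))^2}{\mu_k(j)}\le2\Delta^2\Big(\frac1{\mu(j_1-1)}+\frac1{\mu(j_2)}\Big).
\]
As $k$ varies, the two outer indices appear once and each inner index appears twice. Hence
\[
\sum_k\mathrm{KL}(\mu\|\mu_k)\le\Delta^2\big(24+64Q(r-1)\big).
\]
Let $\PP_{\rm base}$ and $\PP_k$ be the laws of the whole history of bids and allocations. The chain rule and \eqref{eq:few} give $\sum_k\mathrm{KL}(\PP_{\rm base}\|\PP_k)\le152\Delta^2T<n/8$. By the inequalities of Pinsker and Jensen, $\frac1n\sum_k\mathrm{TV}(\PP_{\rm base},\PP_k)\le1/4$.

\textbf{Regret Analysis.} Let $Z_k\in[0,1]$ be the fraction of pairs $(t,j)\in[T]\times J_2$ on which level $k$ is bid. Since $\sum_kZ_k=1$,
\[
\frac1n\sum_k\E_kZ_k\le\frac1n+\frac14\le\frac34.
\]
In instance $k$, the expected regret against the constant bid $k\sigma$ is at least $\frac34\Delta M'T(1-\E_kZ_k)$. For some $k$ this is at least
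\[
\frac3{16}\Delta M'T\ge\frac{M\sqrt{nT}}{640}.
\]
Some realization of the competing bids attains at least this expected regret. The last statement of the theorem follows by taking $n=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}
Every submitted bid lies in $\cB_{\vv^t}$. A round costs at most $M$ and a zero bid costs nothing, so both algorithms respect the budget.

\textbf{Part (a).} Let $T'=\lfloor\rho T\rfloor$. If $T'=0$, then $\rho\cdot\OPT_{nb}\le\rho MT\le M\sqrt{\rho T}$ and we are done. Otherwise fix a policy $\pi$ and condition on the chosen set of rounds. By Theorem~\ref{thm:main}, the bidder's expected utility on those rounds is at least that of $\pi$ minus $\tO(M\sqrt{T'/\epsilon})$. The other rounds give nonnegative utility. Each round is chosen with probability $T'/T\ge\rho-1/T$, and $\OPT_{nb}\le MT$. Averaging over the set and taking the supremum over $\pi$ gives
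\[
\ALG\ge\rho\cdot\OPT_{nb}-M-\tO(M\sqrt{T'/\epsilon}).
\]
The term $M$ is absorbed because $T'\ge1$.

\textbf{Part (b).} The function $G$ is convex and increasing, $G(0)=0$, and
\begin{equation}\label{eq:ode}
G'(f)=(1-\alpha)f+\kappa G(f).
\end{equation}
In particular $1+\alpha+G'(1)=\Lambda$, so the losses \eqref{eq:lag} lie in $[0,1]$.

Let $\tau$ be the number of rounds in which Algorithm~\ref{alg} is run, and let $f=f_{\tau+1}$ be the final fraction spent. Write $U_t$ and $P_t$ for the realized utility and payment, and put $A=\E\sum_{t\le\tau}U_t\le\ALG$. By \eqref{eq:nob},
\begin{equation}\label{eq:A1}
A\ge(1-\alpha)B\,\E f.
\end{equation}
By convexity and $P_t=B(f_{t+1}-f_t)\le M$,
\begin{equation}\label{eq:riemann}
BG(f)\le\sum_{t\le\tau}\lambda_{t+1}P_t\le\sum_{t\le\tau}\lambda_tP_t+M\sum_{t\le\tau}(\lambda_{t+1}-\lambda_t)\le\sum_{t\le\tau}\lambda_tP_t+M\Lambda.
\end{equation}

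For the analysis, continue Algorithm~\ref{alg} after round $\tau$ with zero losses, without submitting its bids. Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before round $t$, so Lemma~\ref{lem:memory} applies. Let $u_t^\pi$ and $p_t^\pi$ be the expected utility and payment of a policy $\pi$ in round $t$; these are deterministic. The lemma gives
\[
\E\sum_{t\le\tau}(U_t-\lambda_tP_t)\ge\E\sum_{t\le\tau}(u^\pi_t-\lambda_tp^\pi_t)-\Lambda R(T).
\]
Combining this with \eqref{eq:riemann},
\begin{equation}\label{eq:master}
A\ge B\,\E G(f)+\E\sum_{t\le\tau}(u^\pi_t-\lambda_tp^\pi_t)-\Lambda(R(T)+M).
\end{equation}

We apply \eqref{eq:master} twice. First, for the policy that always bids zero, it gives
\begin{equation}\label{eq:A2}
B\,\E G(f)\le A+\Lambda(R(T)+M).
\end{equation}
Second, let $\pi$ satisfy $\sum_tp_t^\pi\le B$. Since $\lambda_t\le G'(f)$ for $t\le\tau$, we have $\sum_{t\le\tau}\lambda_tp^\pi_t\le BG'(f)$. If $\tau<T$, then $B(1-f)<M$, and convexity gives
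\[
BG(f)\ge BG(1)-MG'(1)\ge MT-M\Lambda.
\]
Hence, whether or not $\tau<T$, we have $\sum_{t>\tau}u^\pi_t\le BG(f)+M\Lambda$. Substitute both bounds into \eqref{eq:master} and take the supremum over $\pi$ to get
\[
A\ge\OPT-B\,\E G'(f)-\Lambda(R(T)+2M).
\]
By \eqref{eq:ode}, \eqref{eq:A1} and \eqref{eq:A2},
\[
B\,\E G'(f)\le(1+\kappa)A+\kappa\Lambda(R(T)+M).
\]
Therefore $(\kappa+2)A\ge\OPT-(\kappa+1)\Lambda(R(T)+2M)$, which implies the stated bound. The asymptotic formula for $\kappa$ follows by taking logarithms in $G(1)=1/\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}
The lower bounds on $c^*$ follow from Theorem~\ref{thm:budget}. For the upper bounds, take $K=M$ as before and $\vv=(1,\dots,1)$. Choose rational prices $1\ge p_1>\dots>p_n>0$ such that
\[
\rho\sum_{i}1/p_i\le1\qquad\text{and}\qquad e_i:=1/p_i-\alpha>0.
\]
Choose $\epsilon$ so that these prices lie on the grid. \emph{Phase} $i$ consists of $\lfloor\rho T/p_i\rfloor$ rounds in which all competing bids equal $p_i$. \emph{Sequence} $i$ runs phases $1,\dots,i$ and then has only unbeatable bids. On sequence $i$, the constant bid $p_i$ wins only in phase $i$. It meets the budget and earns at least $Be_i-M$.

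Suppose an algorithm attains $c>0$, and let $s_l$ be its expected payment in phase $l$. This number is the same on all sequences $i\ge l$, since they agree until that phase ends. Sequence $n$ gives $\sum_ls_l\le B$. A unit won in phase $l$ with a bid $b\ge p_l$ yields utility $1-\alpha b\le e_lb$. Hence the guarantee on sequence $i$ implies
\[
A_i:=\sum_{l\le i}e_ls_l\ge cBe_i-o(T).
\]
Summation by parts gives
\[
B\ge\sum_ls_l=\frac{A_n}{e_n}+\sum_{i<n}A_i\Big(\frac1{e_i}-\frac1{e_{i+1}}\Big).
\]
The $e_i$ are increasing, so all the coefficients are positive. Letting $T\to\infty$, we obtain
\begin{equation}\label{eq:stair}
\frac1c\ge1+\sum_{i<n}\Big(1-\frac{e_i}{e_{i+1}}\Big).
\end{equation}

\textbf{The case $\alpha=1$.} Take $n=\lceil1/\rho\rceil-1$ and $p_i=1/(1+\zeta^{n+1-i})$ for a small rational $\zeta>0$. Since $n\rho<1$, these prices are admissible once $\zeta$ is small enough. Here $e_i/e_{i+1}=\zeta$. Letting $\zeta\to0$ in \eqref{eq:stair} gives $1/c\ge n\ge1/\rho-1$.

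\textbf{The case $\alpha<1$.} For small $\rho$, let $L=\lceil\log(1/\rho)\rceil\ge2$ and $p_i=(1-1/L)^{i-1}$. Let $n$ be the largest index with $p_n\ge\rho L$. The prices are admissible because $\sum_{i\le n}1/p_i\le L/p_n\le1/\rho$. From $(1-1/L)^n<\rho L$ we get $n\ge(L-1)\log\frac1{\rho L}$. Also $e_i/e_{i+1}\le p_{i+1}/p_i=1-1/L$. So \eqref{eq:stair} gives
\[
\frac1c\ge\frac nL\ge\Big(1-\frac1L\Big)\log\frac1{\rho L}=(1-o(1))\log\frac1\rho.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:time}}
The coefficients of $m^t$ and $\theta^t$ are $4MN$ numbers and are updated in $O(MN)$ operations. The rising multiplier also stores $f_t$. Throttling can generate its random set online: it enters each round with probability equal to the number of entries left divided by the number of rounds left.

For the Hedge sampler, one backward pass over the $O(M^2N^3)$ edges computes the total weight of the paths from each node to $\mathsf d$. A forward pass then samples a path.

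For the bisection sampler, evaluate \eqref{eq:bisect} from short intervals to long ones, assigning $+\infty$ to pairs not joined by a path. Consider an interval $(i,k)$. There are at most $MN^2$ choices of $y$. Given $y$, the cumulative bid at any later layer up to $k$ takes at most $(k-i)N$ values. So each of $u$ and $z$ has at most $(k-i)N^2$ choices, and the interval costs $O(M(k-i)^2N^6)$ operations. Summing over the intervals of the recursion,
\[
\sum(k-i)^2\le\sum_{r\ge0}2^r4^{h-r}=O(M^2).
\]
The total is $O(M^3N^6)$, which also covers the sampling. \qed

\end{document}
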